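# On the Asymptotic Performance Limit of Sparse Estimation with Randomized and Perturbed Sensing Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well an $s$-sparse vector in $\mathbb R^n$ can be estimated from $m$ measurements when both the sensing matrix and the measurements carry Gaussian noise. All estimators are allowed, and so are all nominal matrices with $\|\mathbf A\|_F^2\le n$. The matrix may be drawn at random after the signal is fixed. The regime is $s\to\infty$, $n/s\to\infty$ and $2s\ln(n/s)/m\to\rho<\infty$.

One integral inequality is shown to constrain the curve of error against noise level, for every matrix. It characterizes the attainable continuous nondecreasing curves for signals with entries of equal magnitude, and the attainable concave ones for all sparse signals. Iterative thresholding on a Gaussian matrix with randomly scaled columns attains these curves.

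When the perturbation variance satisfies $\sigma_e^2s\ln(n/s)\to0$, which includes the unperturbed model, the minimax mean square error per unit of equivalent noise variance is

$$(2+o(1))\,\frac{e^\rho-1-\rho}{\rho^2}\;s\ln\frac ns .$$

An i.i.d. Gaussian matrix loses a factor of at least $\max(2,\rho)$. When $\sigma_e^2s\ln(n/s)$ has a positive limit, the minimax error is found exactly for $\rho=0$ and within a factor of two for $\rho>0$. For $\rho>0$, the optimal constant of $\ell_2/\ell_2$ recovery in mean square is shown to be $(e^\rho-1)/\rho$.

## 1 Introduction

Sparse recovery asks for an estimate of a vector $\mathbf x\in\mathbb R^n$ with at most $s$ nonzero entries from $m$ linear measurements. When the sensing matrix is realized imperfectly, the measurements are

$$\mathbf y=(\mathbf A+\mathbf E)\mathbf x+\mathbf n,\tag{1}$$

where $\mathbf A$ is known, and $\mathbf E$ and $\mathbf n$ are noises. The basic question is how small the estimation error can be made.

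One approach bounds the variance of unbiased estimators, or of estimators with a prescribed bias [2], [3]. Tang, Chen and Gu [1] carried it over to (1). They derived the constrained Cramér-Rao bound and, for the unit sensing matrix, a Hammersley-Chapman-Robbins bound (HCRB) with a transition near perturbation variance $1/s$. They left two problems open: a global bound for general sensing matrices, and a bound for biased estimators.

Another approach is minimax. Without perturbation, Candès and Davenport [4] showed that every matrix with $\|\mathbf A\|_F^2\le n$ incurs an error of order at least $\sigma_n^2s\ln(n/s)$. For a fixed matrix with unit columns the constant is at least $2$ [5], and Gaussian matrices attain $2$ when $m$ is much larger than $s\ln(n/s)$ [6], [7]. Reference [8] showed, with unspecified constants in the exponent, that the error grows exponentially in $s\ln(n/s)/m$. Reference [9] found a sharp threshold for binary signals and Gaussian matrices. For perturbed matrices, error bounds are available up to constants [10], [11]. The same is true of the number of measurements needed for approximately sparse signals [12], [13]. None of these results identifies the best constant over all matrices, or a design that attains it.

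The main contribution of this work is a lower bound that holds for every sensing matrix and every estimator, together with a randomized design that meets it. In the asymptotic regime of Section 2, this gives the exact minimax error in two cases: when the perturbation is small enough for the relative error to be able to vanish, and when $m\gg s\ln(n/s)$. In the remaining case the bounds differ by a factor of at most two. Attainability always refers to a signal that is fixed before the matrix is drawn.

The link behind these results is that a signal of unknown amplitude makes (1) behave like a Gaussian broadcast channel. Several ideas are borrowed.

- The lower bound uses Bergmans' converse [14], and treats an unknown gain as a continuum of receivers as in [15]. That converse concerns prescribed messages, whereas an estimator recovers a set of entries that depends on the noise. This gap is closed by a blowing-up argument in the spirit of [16], with the tools of [17], [18].
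- Unequal powers with successive decoding come from sparse superposition codes [19] and ranked support detection [20]. There the power profile is under the designer's control. Here it must withstand arbitrary unknown amplitudes.
- Hard thresholding with decreasing thresholds was used in [21].

Section 2 sets up the problem. Section 3 gives the lower bound, and Section 4 shows that it is attained. Section 5 derives the minimax error, and Section 6 evaluates the constants. Section 7 concludes, and the proofs are collected in the Appendices.

### Notation

The $m\times m$ unit matrix is $\mathbf U_m$, and $\mathbf e_j$ is the $j$th coordinate vector. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. The columns of $\mathbf A$ are $\mathbf a_j$. The vector $\mathbf v_S$ agrees with $\mathbf v$ on $S$ and is zero elsewhere. Entropy, differential entropy and mutual information are $H$, $h$ and $I$, in nats. Finally, $\ell=\ln(n/s)$ and

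$$f_\rho(q)=\frac{e^{\rho q}-1}{\rho},\qquad F_\rho(q)=\int_0^qf_\rho=\frac{e^{\rho q}-1-\rho q}{\rho^2},$$

with $f_0(q)=q$ and $F_0(q)=q^2/2$.

## 2 Problem Setting

In (1), the entries of $\mathbf E$ and $\mathbf n$ are independent centered Gaussians with variances $\sigma_e^2$ and $\sigma_n^2$. Given $\mathbf A$, therefore,

$$\mathbf y\sim\mathcal N(\mathbf A\mathbf x,\sigma_{\mathbf x}^2\mathbf U_m),\qquad \sigma_{\mathbf x}^2=\sigma_e^2\|\mathbf x\|^2+\sigma_n^2 .$$

The set of vectors with at most $s$ nonzero entries is $\mathcal X_s$. A vector is *flat* if its nonzero entries have equal magnitude.

A *scheme* consists of a random matrix $\mathbf A$ and an estimator $\hat{\mathbf x}$. The matrix is independent of $(\mathbf E,\mathbf n)$ and satisfies $\|\mathbf A\|_F^2\le n$ almost surely. Deterministic matrices are a special case. The estimator may use $\mathbf y$, $\mathbf A$ and the random numbers used to draw $\mathbf A$. For deterministic $\mathbf x$, the mean square error (MSE) is

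$$\mathrm{mse}(\mathbf x)=E\|\hat{\mathbf x}-\mathbf x\|^2,$$

where the expectation includes the draw of $\mathbf A$.

**Assumption 1.** As $n\to\infty$, one has $s\to\infty$, $n/s\to\infty$ and $2s\ell/m\to\rho\in[0,\infty)$.

This assumption is in force throughout. The *noise level* of a nonzero signal is

$$\nu_{\mathbf x}=\frac{2s\ell\,\sigma_{\mathbf x}^2}{\|\mathbf x\|^2}=2s\ell\sigma_e^2+\frac{2s\ell\,\sigma_n^2}{\|\mathbf x\|^2}.\tag{2}$$

For a flat signal with $s$ nonzero entries, $\nu_{\mathbf x}=2\ell/\beta$, where $\beta$ is the worst case entry SNR of [1]. The perturbation puts a floor under $\nu_{\mathbf x}$ that no signal strength can remove.

## 3 The Lower Bound for General Sensing Matrices

Let $B=\lfloor n/s\rfloor$, and cut the first $sB$ indices into $s$ blocks of size $B$. Choose a position $M_i$ in each block, independently and uniformly. Let $\mathbf x_M$ be the indicator vector of these positions.

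The *test signals* $t\mathbf x_M$ with a given $t>0$ have a common norm, and hence a common noise level $\nu$. Let $q_{\mathbf A}(\nu)$ be the expected fraction of blocks in which the maximum a posteriori guess of $M_i$ is correct. It is nonincreasing in $\nu$, because noise can be added to the data.

If $\pi$ is the posterior distribution of $M_i$, the least possible MSE in block $i$ is $t^2(1-E\sum_j\pi_j^2)$. This is at least $t^2(1-E\max_j\pi_j)$. So every estimator, even one that knows $t$, $\sigma_e$ and $\sigma_n$, satisfies

$$E\|\hat{\mathbf x}-t\mathbf x_M\|^2\ge\big(1-q_{\mathbf A}(\nu)\big)\,st^2 .\tag{3}$$

**Theorem 1.** *Fix $\Lambda>0$. Uniformly over all matrices with $\|\mathbf A\|_F^2\le(1+o(1))n$,*

$$\int_0^\Lambda f_\rho\big(q_{\mathbf A}(\nu)\big)\,d\nu\le1+o(1).\tag{4}$$

*If $\rho>0$, then more precisely*

$$\int_0^\Lambda e^{\rho q_{\mathbf A}(\nu)}\,d\nu\le\det\Big(\Lambda\mathbf U_m+\frac{2\ell}{B}\mathbf A\mathbf A^{\mathrm T}\Big)^{1/m}+o(1).\tag{5}$$

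*Proof.* See Appendix A. ∎

Since $f_\rho$ is convex and increasing, Jensen's inequality and Fatou's lemma show that every sequence of schemes, and every subsequence of it, obeys

$$\int_0^\infty f_\rho\Big(\liminf_n E\,q_{\mathbf A}(\nu)\Big)\,d\nu\le1.\tag{6}$$

A sensing matrix thus has a fixed budget to divide among all noise levels.

### 3.1 Further Analysis of the Bound

By (6), nearly complete recovery of the test signals is impossible above the level $1/f_\rho(1)$. A matrix that reaches this level has spent its whole budget, and so recovers nothing beyond it. The usual Gaussian matrix is an example.

**Corollary 1.** *If $\mathbf A$ has i.i.d. $\mathcal N(0,1/m)$ entries, then $E\,q_{\mathbf A}(\nu)\to0$ for every $\nu>1/f_\rho(1)$. If also $\sigma_e^2s\ell\to0$ and $(\sigma_e,\sigma_n)\ne(0,0)$, every estimator has*

$$\sup_{\mathbf x\in\mathcal X_s\setminus\{0\}}\frac{\mathrm{mse}(\mathbf x)}{\sigma_{\mathbf x}^2}\ge(2-o(1))f_\rho(1)\,s\ell .$$

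*Proof.* See Appendix B. ∎

The first statement is a form of the all-or-nothing phenomenon of [9]. It is included for comparison with the optimal design.

## 4 Attainability of the Bound

A continuous nondecreasing function $D:[0,\infty)\to[0,1]$ is called *admissible* if

$$\int_0^\infty f_\rho\big(1-D(\nu)\big)\,d\nu\le1.\tag{7}$$

**Theorem 2.** *Let $D$ be admissible and $\epsilon>0$. There are a constant $c>0$ and a scheme that does not depend on $\sigma_e$ or $\sigma_n$ with the following properties. Its estimator uses $O(mns)$ arithmetic operations. For all large $n$, all $\sigma_e,\sigma_n$ and all nonzero flat $\mathbf x\in\mathcal X_s$,*

$$\mathrm{mse}(\mathbf x)\le\Big[D\big((1+\epsilon)\nu_{\mathbf x}\big)+\epsilon\nu_{\mathbf x}+e^{-cs}\Big]\|\mathbf x\|^2.\tag{8}$$

*If $D$ is concave, (8) holds for every nonzero $\mathbf x\in\mathcal X_s$.*

*Proof.* See Appendix C. ∎

Call $D$ *attainable* on a class of signals if one sequence of schemes satisfies

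$$\limsup_n\ \sup\ \mathrm{mse}(\mathbf x)/\|\mathbf x\|^2\le D(\nu)\quad\text{for every }\nu>0.$$

The supremum is over the signals of the class and the values of $\sigma_e,\sigma_n$ with $\nu_{\mathbf x}=\nu$. Combining (3), (6) and Theorem 2, with $\epsilon\to0$ slowly, gives a characterization.

**Corollary 2.** *A continuous nondecreasing $D:[0,\infty)\to[0,1]$ is attainable on the flat signals of $\mathcal X_s$ if and only if (7) holds. If $D$ is also concave, it is attainable on all of $\mathcal X_s$ if and only if (7) holds.*

### 4.1 The Sensing Matrix

Fix a small $\eta>0$. Only $\bar m=\min(m,\lceil2s\ell/\eta\rceil)$ rows are used, and the others are zero and ignored. Then $2s\ell/\bar m\to\bar\rho=\max(\rho,\eta)$.

Put $D_\eta(\nu)=\min(1,D(\nu)+\eta\nu)$. Set $\zeta(0)=0$ and

$$\zeta(u)=\eta+\min\{\nu\ge0:D_\eta(\nu)\ge u\},\qquad 0<u\le1 .$$

Define

$$P(u)=\int_0^u\zeta(v)e^{\bar\rho(u-v)}\,dv,\qquad w(u)=\zeta(u)+\bar\rho P(u).\tag{9}$$

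Draw $\omega_1,\dots,\omega_n$ independently and uniformly from $(0,1]$, and set $w_j=w(\omega_j)$. Let $\mathbf G$ be an independent $\bar m\times n$ matrix with i.i.d. $\mathcal N(0,1/\bar m)$ entries. The sensing matrix is

$$\mathbf A=\vartheta\,\mathbf G\,\mathrm{diag}(\sqrt{w_1},\dots,\sqrt{w_n}),$$

where $\vartheta$ is the largest number in $(0,1]$ for which $\|\mathbf A\|_F^2\le n$.

### 4.2 The Estimator

Replace $\mathbf y$ by $\mathbf y/\vartheta$. Let $a=\sqrt{2\ell/\bar m}$, $b=1+\eta$ and $K=\lceil3+32w(1)/\eta^4\rceil$. Let $\mathcal T_\lambda$ set to zero all entries of magnitude at most $\lambda$. Starting from $\hat{\mathbf z}^0=0$ and $\lambda_0=ba\|\mathbf y\|$, iterate

$$\hat{\mathbf z}^{i+1}=\mathcal T_{\lambda_i}\big(\hat{\mathbf z}^i+\mathbf G^{\mathrm T}(\mathbf y-\mathbf G\hat{\mathbf z}^i)\big),\qquad\lambda_{i+1}=\lambda_i/b.\tag{10}$$

Return $\hat{\mathbf z}=\hat{\mathbf z}^{i+1}$ as soon as one of the following holds:

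- (S1) $ba\|\mathbf y-\mathbf G\hat{\mathbf z}^{i+1}\|>\lambda_{i+1}$;
- (S2) $\hat{\mathbf z}^{i+1}$ has more than $Ks$ nonzero entries;
- (S3) $\lambda_{i+1}\le\lambda_{\min}$.

The estimate is $\hat x_j=\hat z_j/\sqrt{w_j}$. For Theorem 2 one takes $\lambda_{\min}=b^{-s}\lambda_0$, so that there are at most $s$ iterations, and replaces $\hat{\mathbf z}$ by zero if $\|\hat{\mathbf z}\|>3\|\mathbf y\|$.

## 5 The Minimax Error

Let $\sigma_e,\sigma_n$ be given and not both zero. They may depend on $n$, and the scheme may depend on them. Define

$$R=\inf_{\text{schemes}}\ \sup_{\mathbf x\in\mathcal X_s\setminus\{0\}}\frac{\mathrm{mse}(\mathbf x)}{\sigma_{\mathbf x}^2}.$$

On this scale, the maximal support Cramér-Rao bound of [1] is about $s$.

**Theorem 3.** *Suppose that $2s\ell\sigma_e^2\to\kappa\in[0,\infty)$.*

*(i) If $\kappa=0$, then $R=(2+o(1))F_\rho(1)\,s\ell$.*

*(ii) If $\kappa>0$, let $\underline\gamma$ be the unique root in $(0,1/\kappa)$ of $\gamma=\kappa\gamma f_\rho(1-\kappa\gamma)+F_\rho(1-\kappa\gamma)$, and let*

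$$\bar\gamma=\min_{0\le p\le1}\Big[F_\rho(p)+\frac{1-p}{\kappa}\Big].$$

*Then*

$$\underline\gamma\le\liminf\frac R{2s\ell}\le\limsup\frac R{2s\ell}\le\bar\gamma\le2\underline\gamma .$$

*(iii) If $\kappa>0$ and $\rho=0$, then $R/(2s\ell)\to\bar\gamma$.*

*Proof.* See Appendix D. ∎

In case (i) the optimal curve is $D(\nu)=\min(1,F_\rho(1)\nu)$. As $\eta\to0$, the column energies in (9) become $w(u)=f_\rho(u)/F_\rho(1)$. For $\rho=0$ they are uniform on $[0,2]$, and $R\sim s\ell$. This is half the lower bound of [5] for a fixed matrix with unit columns.

By Corollary 1, the i.i.d. Gaussian matrix loses a factor of at least $f_\rho(1)/F_\rho(1)$. This ratio exceeds $\rho$, and it is at least $2$ because $f_\rho$ is convex with $f_\rho(0)=0$.

### 5.1 The Transition Caused by the Perturbation

Take $\sigma_n=0$ and $\rho=0$. By Theorem 3, the best worst-case value of $\mathrm{mse}(\mathbf x)/\|\mathbf x\|^2$ tends to

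$$\begin{cases}\kappa/2,&\kappa\le1,\\ 1-1/(2\kappa),&\kappa\ge1.\end{cases}$$

The transition is at $\sigma_e^2=1/(2s\ln(n/s))$, which is smaller by a logarithmic factor than the transition of the HCRB in [1]. Beyond it, the design gives vanishing energy to a random fraction $1-1/\kappa$ of the columns and concentrates on the rest.

### 5.2 Approximately Sparse Signals

For $\mathbf x\in\mathbb R^n$, let $\tau_{\mathbf x}$ be its distance from $\mathcal X_s$.

**Theorem 4.** *There is a sequence of schemes such that, uniformly in $\mathbf x\in\mathbb R^n$ and $\sigma_e,\sigma_n\ge0$,*

$$\mathrm{mse}(\mathbf x)\le(1+o(1))\Big[f_\rho(1)\,\tau_{\mathbf x}^2+2F_\rho(1)\,\sigma_{\mathbf x}^2s\ell\Big].\tag{11}$$

*Conversely, let $\rho>0$ and $\sigma_e=\sigma_n=0$. If random $m\times n$ matrices of any norm admit estimators with $\mathrm{mse}(\mathbf x)\le\Gamma\tau_{\mathbf x}^2$ for all $\mathbf x$, then $\Gamma\ge f_\rho(1)-o(1)$.*

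*Proof.* See Appendix E. ∎

For $\rho>0$, one scheme therefore attains both optimal constants. Its estimator adds an exhaustive search to (10). The search serves only to remove a term $e^{-cs}\|\mathbf x\|^2$ like the one in (8).

## 6 Numerical Values

The table evaluates the closed forms for $\kappa=0$. The entries are limits, not simulation results. Some error terms in the proofs decay only as negative powers of $\ln(n/s)$.

| $\rho$ | 0 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Optimal $R/(s\ell)$ | 1 | 1.19 | 1.44 | 2.19 | 6.20 |
| Lower bound for the i.i.d. Gaussian matrix | 2 | 2.59 | 3.44 | 6.39 | 26.80 |
| Coefficient of $\tau_{\mathbf x}^2$ in (11) | 1 | 1.30 | 1.72 | 3.19 | 13.40 |

## 7 Conclusion

Under Assumption 1, a performance bound has been derived for general sensing matrices and arbitrary estimators. Randomized matrices meet it for flat signals, and for all sparse signals when the error curve is concave. This determines the minimax error when $\kappa=0$ or $\rho=0$.

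Two problems remain. First, when $\kappa$ and $\rho$ are both positive, the minimax constant has been determined only within a factor of two. Second, the lower bounds apply to deterministic matrices, but the exact constant for a signal chosen after the matrix is not determined here.

## Appendix A: Proof of Theorem 1

For discrete $V$, write $\mathsf N(\mathbf Y|V)=e^{2h(\mathbf Y|V)/m}/(2\pi e)$. Three known results are used.

**Proposition 1.** *Let $\mathbf W$ be standard Gaussian in $\mathbb R^m$.*

*(a) [17] A random vector with law $\mu$ can be coupled with $\mathbf W$ so that their mean square distance is at most $2\,\mathrm{KL}(\mu\|\mathcal N(0,\mathbf U_m))$.*

*(b) [18, Proposition 2] If $\mathbf b$ is independent of $\mathbf W$, the density $p$ of $\mathbf b+\sqrt\nu\,\mathbf W$ satisfies $\|\nabla\ln p(\mathbf y)\|\le(3\|\mathbf y\|+4E\|\mathbf b\|)/\nu$.*

*(c) [14] If $(\mathbf Y,V)$ is independent of $\mathbf W$, then $\mathsf N(\mathbf Y+\sqrt\delta\,\mathbf W|V)\ge\mathsf N(\mathbf Y|V)+\delta$.*

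### A.1 The case $\rho>0$

After scaling and centering, the observation at level $\nu$ is

$$\mathbf Y_\nu=\mathbf b_M+\sqrt\nu\,\mathbf W,\qquad\mathbf b_M=\sqrt{2\ell}\,\mathbf A(\mathbf x_M-E\mathbf x_M).$$

Since $\mathrm{Cov}(\mathbf x_M)\preceq\mathbf U_n/B$,

$$\mathrm{Cov}(\mathbf b_M)\preceq\frac{2\ell}B\mathbf A\mathbf A^{\mathrm T},\qquad E\|\mathbf b_M\|^2\le\frac{2\ell}B\|\mathbf A\|_F^2\le(\rho+o(1))m.\tag{12}$$

Note that $s=o(m)$. The next lemma replaces the correctly guessed entries by a message that does not depend on the noise.

**Lemma 1.** *For fixed $\nu>0$ there is a discrete random variable $V$, with $(M,V)$ independent of $\mathbf W$, such that*

$$H(V)\ge s\,q_{\mathbf A}(\nu)\ln B,\qquad H(V|\mathbf Y_\nu)=O(\sqrt{ms}).$$

*Proof.* Write $\mathbf Y=\mathbf Y_\nu$. Let $Z$ be the set of blocks guessed correctly from $\mathbf Y$, and let $V=(Z,(M_i)_{i\in Z})$. A value of $V$ with $|Z|=k$ has probability at most $B^{-k}$. Hence $H(V)\ge E|Z|\ln B$, which is the first bound.

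Given either $M$ or $\mathbf Y$, the variable $V$ is determined by $Z$. Therefore

$$H(V|M)\le s\ln2,\qquad H(V|\mathbf Y)\le s\ln2.$$

The average divergence of the law of $\mathbf W$ given $(M,V)$ from the standard Gaussian is $I(\mathbf W;V|M)\le s\ln2$. Apply Proposition 1(a) for each value of $(M,V)$. This gives a standard Gaussian $\tilde{\mathbf W}$, independent of $(M,V)$, with

$$E\|\mathbf W-\tilde{\mathbf W}\|^2\le2s\ln2.$$

Put $\tilde{\mathbf Y}=\mathbf b_M+\sqrt\nu\,\tilde{\mathbf W}$, and let $p_v$ be its density given $V=v$. Then

$$h(\tilde{\mathbf Y}|V)-h(\mathbf Y|V)=E\ln\frac{p_V(\mathbf Y)}{p_V(\tilde{\mathbf Y})}+E\,\mathrm{KL}\big(P_{\mathbf Y|V}\,\|\,P_{\tilde{\mathbf Y}|V}\big).$$

The last term is at most $s\ln2$ by data processing. By Proposition 1(b), the first term is at most

$$\nu^{-1}E\Big[\big(3\|\mathbf Y\|+3\|\tilde{\mathbf Y}\|+4E[\|\mathbf b_M\|\mid V]\big)\|\mathbf Y-\tilde{\mathbf Y}\|\Big].$$

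This is $O(\sqrt{ms})$ by (12) and the Cauchy-Schwarz inequality. Since $h(\tilde{\mathbf Y})=h(\mathbf Y)$, it follows that $H(V|\tilde{\mathbf Y})\le H(V|\mathbf Y)+O(\sqrt{ms})$. The triple $(M,V,\tilde{\mathbf W})$ has the required law. ∎

Fix an integer $L$, and put $\nu_i=\Lambda(L+1-i)/L$ for $1\le i\le L$. Lemma 1 at level $\nu_i$ gives a conditional law for a variable $V_i$ given $M$. Draw $V_1,\dots,V_L$ from these laws, independently given $M$ and independently of the noise. Write $V^i=(V_1,\dots,V_i)$ and $r_i=2H(V^i)/m$, with $r_0=0$. Lemma 1 gives

$$r_i\ge\rho\,q_{\mathbf A}(\nu_i)-o(1),\qquad\frac2mI(V_i;\mathbf Y_{\nu_i}|V^{i-1})\ge r_i-r_{i-1}-o(1).$$

Let $N_i=\mathsf N(\mathbf Y_{\nu_i}|V^{i-1})$ and $N_{L+1}=0$. Then

$$N_i\ge e^{r_i-r_{i-1}-o(1)}\,\mathsf N(\mathbf Y_{\nu_i}|V^i)\ge e^{r_i-r_{i-1}-o(1)}\Big(N_{i+1}+\frac\Lambda L\Big).$$

For $i<L$, the last step is Proposition 1(c). For $i=L$, it follows by conditioning further on $M$. Iterating, and using that $q_{\mathbf A}$ is monotone,

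$$N_1\ge e^{-o(1)}\frac\Lambda L\sum_{i=1}^Le^{\rho q_{\mathbf A}(\nu_i)}\ge\int_0^\Lambda e^{\rho q_{\mathbf A}(\nu)}d\nu-\frac{\Lambda e^\rho}L-o(1).$$

The Gaussian law maximizes entropy for a given covariance. So by (12), $N_1$ is at most the determinant term in (5). Since $L$ is arbitrary, (5) follows. The determinant term is at most $\Lambda+\rho+o(1)$ by the arithmetic-geometric mean inequality, which gives (4).

### A.2 The case $\rho=0$

**Lemma 2.** *Fix $\eta\in(0,1)$. Suppose that block $i$ carries amplitude $t$ and that the noise variance is $\sigma^2$. The probability of guessing $M_i$ correctly is at most $o(1)$ plus the fraction of columns $j$ of the block with*

$$t^2\|\mathbf a_j\|^2\ge2(1-\eta)\sigma^2\ell.$$

*The term $o(1)$ depends only on $\eta$ and $\ell$.*

*Proof.* Reveal and subtract the other blocks. Let $P_j=\mathcal N(t\mathbf a_j,\sigma^2\mathbf U_m)$ and $P_0=\mathcal N(0,\sigma^2\mathbf U_m)$, and let $\mathcal D_j$ be the disjoint decision regions.

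Consider a column violating the displayed inequality. Under $P_j$, the variable $\ln(dP_j/dP_0)$ has mean at most $(1-\eta)\ell$ and variance at most $2\ell$. Chebyshev's inequality gives

$$P_j(\mathcal D_j)\le e^{(1-\eta/2)\ell}P_0(\mathcal D_j)+\frac8{\eta^2\ell}.$$

Sum over these columns and divide by $B\ge e^\ell/2$. ∎

By Lemma 2, $q_{\mathbf A}(\nu)$ is at most $o(1)$ plus the fraction of the $sB$ columns with $\|\mathbf a_j\|^2\ge(1-\eta)\nu$. The integral of this fraction over $\nu$ is at most $\|\mathbf A\|_F^2/((1-\eta)sB)$. Letting $\eta\to0$ gives (4). ∎

## Appendix B: Proof of Corollary 1

For $\rho=0$, the first claim follows from Lemma 2, because $\|\mathbf a_j\|\to1$ in probability.

Let $\rho>0$ and $\nu<1/f_\rho(1)$, so that $\ln(1+\rho/\nu)>\rho$. The standard random coding argument shows that $Eq_{\mathbf A}(\nu)\to1$, as follows.

For a candidate $M'$ and a set $T$ of blocks, let $\iota_T(M')$ be the logarithm of a ratio of two densities of $\mathbf y$ under the hypothesis $M'$. The numerator conditions on all columns selected by $M'$, and the denominator only on those outside $T$.

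If $|T|=ps$, then $\iota_T(M)$ is a sum of $m$ i.i.d. uniformly subexponential variables. Its mean is $\frac m2\ln(1+p\rho/\nu)+o(m)$, while $|T|\ln B=p\rho m/2+o(m)$. Fix $\delta>0$. By concavity of the logarithm there is $\delta'>0$ such that, with probability at least $1-2^se^{-cm}$,

$$\iota_T(M)\ge|T|\ln B+\delta'm\quad\text{for all }|T|\ge\delta s.$$

If $M'$ differs from $M$ exactly on $T$, then $Ee^{\iota_T(M')}=1$. So the expected number of candidates that pass this test and are wrong on at least $\delta s$ blocks is at most $2^se^{-\delta'm}$. As $s=o(m)$, this proves $Eq_{\mathbf A}(\nu)\to1$.

With probability tending to one, $\|\mathbf A\|_F^2\le(1+o(1))n$, so (6) applies. The levels below $1/f_\rho(1)$ already contribute $1$ to it. Monotonicity of $q_{\mathbf A}$ now gives the first claim.

The second claim follows from (3), applied to the signals (18) below with $\nu$ decreasing to $1/f_\rho(1)$. ∎

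## Appendix C: Proof of Theorem 2

The analysis is carried out for every $\mathbf x\in\mathbb R^n$, since Appendix E needs this. In this appendix $m$ stands for $\bar m$, and $\rho_n=2s\ell/m\to\bar\rho$, so that $a^2=\rho_n/s$.

Constants $C,C_1$ depend only on $\rho$, and $\eta$ is small in terms of $\rho$. Constants $C',c$ may also depend on $\eta$ and $D$. All $o(\cdot)$ terms are uniform in $\mathbf x,\sigma_e,\sigma_n$.

Let $S\subset S'$ index the $s$ and the $2Ks$ largest entries of $\mathbf x$ in magnitude. Put

$$\tau=\|\mathbf x_{S^c}\|,\qquad N=2s\ell\sigma_{\mathbf x}^2+\bar\rho\tau^2,\qquad z_j=\sqrt{w_j}\,x_j .$$

The noise is treated as an extra column $\mathbf g_0\sim\mathcal N(0,\mathbf U_m/m)$, independent of $\mathbf G$ and of the weights, with coefficient $z_0=\sigma_{\mathbf x}\sqrt m/\vartheta$. The rescaled data are then $\mathbf y=\tilde{\mathbf G}\tilde{\mathbf z}$, where $\tilde{\mathbf G}=[\mathbf g_0,\mathbf G]$ and $\tilde{\mathbf z}=(z_0,\mathbf z)$. Vectors of $\mathbb R^n$ are given a zero in coordinate $0$.

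**Lemma 3.** *Let $\mathbf x\ne0$. There are an event $\mathcal G$ of probability at least $1-e^{-cs}$ and a random variable $Q\ge0$ with the following properties. On $\mathcal G$, for every $\lambda_{\min}>0$, the output of (10) has at most $3Ks$ nonzero entries, satisfies $\|\hat{\mathbf z}\|\le3\|\mathbf y\|$, and obeys*

$$\|\hat{\mathbf x}-\mathbf x\|^2\le\tau^2+Q+o(N)+C's\lambda_{\min}^2,\qquad\|\mathbf y-\mathbf G\hat{\mathbf z}\|^2\le C'(N+s\lambda_{\min}^2).$$

*If $D$ is concave or $\mathbf x_S$ is flat, then*

$$EQ\le\|\mathbf x_S\|^2D_\eta\big((1+C\eta)N/\|\mathbf x_S\|^2\big).$$

The lemma is proved in C.1 to C.4.

### C.1 The weights

The functions $\zeta$ and $w$ are bounded, nondecreasing and left-continuous, and $w\ge\eta$ on $(0,1]$. By construction, $P(u)=\int_0^uw$ and $u\le D_\eta(\zeta(u))$. Fubini's theorem, (7) and $f_{\bar\rho}\le e^\eta f_\rho$ give

$$Ew_j=P(1)=\eta f_{\bar\rho}(1)+\int_0^\infty f_{\bar\rho}(1-D_\eta(\nu))\,d\nu\le1+C\eta.$$

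Since $\zeta$ is nondecreasing, $\bar\rho P\le(e^{\bar\rho}-1)\zeta$. Hence $\bar\rho P\le(1-e^{-\bar\rho})w$.

For $\theta\ge0$, define

$$u_j(\theta)=\Pr(z_j^2\le\theta),\qquad J(\theta)=E\sum_{j\in S}z_j^2\,1\{z_j^2\le\theta\}=\sum_{j\in S}x_j^2P(u_j(\theta)).$$

Left-continuity gives $x_j^2w(u_j(\theta))\le\theta$. Summing over $S$ and using (9),

$$\sum_{j\in S}x_j^2\zeta(u_j(\theta))+\bar\rho J(\theta)\le s\theta,\qquad\bar\rho J(\theta)\le(1-e^{-\bar\rho})s\theta.\tag{13}$$

The first inequality is the reason for the choice (9). It trades the missed entries against the interference they cause, whatever the amplitudes are.

### C.2 The good event

**Proposition 2** ([22, Theorem II.13])**.** *For a $d_1\times d_2$ standard Gaussian matrix with $d_1\ge d_2$, all singular values lie within $\sqrt{d_2}+t$ of $\sqrt{d_1}$, with probability at least $1-2e^{-t^2/2}$.*

Let $k=\lceil s/\sqrt\ell\rceil$. Then $k=o(s)$, $s=o(k\ell)$ and $\ln\binom nk\le(1+o(1))k\ell$.

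Let $\mathcal U$ be the span of $\mathbf e_0$, $\mathbf z$ and the $\mathbf e_j$ with $j\in S'$. It is independent of $\tilde{\mathbf G}$ and has dimension at most $2Ks+2$. Write

$$\Delta(\mathbf u,\mathbf v)=\langle\tilde{\mathbf G}\mathbf u,\tilde{\mathbf G}\mathbf v\rangle-\langle\mathbf u,\mathbf v\rangle.$$

For a suitable $\delta=\delta_n\to0$, let $\mathcal G$ be the event on which the following three conditions hold.

- (G1) For $|T|\le2k$ and $\mathbf u,\mathbf v\in\mathcal U+\mathbb R^T$, one has $|\Delta(\mathbf u,\mathbf v)|\le\delta\|\mathbf u\|\|\mathbf v\|$.
- (G2) For $|T|=k$, $\mathbf u\in\mathcal U$ and $\mathbf v\in\mathbb R^T$, one has $|\Delta(\mathbf u,\mathbf v)|\le(1+\delta)a\sqrt k\,\|\mathbf u\|\|\mathbf v\|$.
- (G3) One has $\vartheta^{-2}\le1+C\eta$, and for all $\theta>0$,
$$\sum_{j=1}^nz_j^2\,1\{z_j^2\le\theta\}\le J(\theta)+(1+C\eta)\tau^2+3\eta s\theta.$$

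Condition (G1) follows from Proposition 2 and a union bound, with $t^2=2\ln\binom n{2k}+2s=o(m)$.

For (G2), split $\mathbf v$ into its components in $\mathcal U$ and $\mathcal U^\perp$. On $\mathcal U\times\mathcal U$, Proposition 2 with $t^2=2s$ bounds the norm of $\Delta$ by $C'\sqrt{s/m}=o(a\sqrt k)$. The other component lies in a subspace of $\mathcal U^\perp$ of dimension at most $k$. On that subspace $\tilde{\mathbf G}$ is independent of its restriction to $\mathcal U$. After projection onto $\tilde{\mathbf G}\mathcal U$, it therefore has norm at most

$$\frac{\sqrt{2Ks+2}+\sqrt k+t}{\sqrt m}$$

with probability at least $1-2e^{-t^2/2}$. Take $t^2=2\ln\binom nk+2s$. The bound becomes $(1+o(1))a\sqrt k$, and a union bound over $T$ gives (G2).

In (G3), the bound on $\vartheta$ is Bernstein's inequality for $\sum_jw_j\|\mathbf g_j\|^2$, where $\mathbf g_j$ are the columns of $\mathbf G$. The sum is split into three parts.

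1. On $S$, let $\Phi(\theta)=\#\{j\in S:z_j^2\le\theta\}$. This part equals $\theta\int_0^1[\Phi(\theta)-\Phi(v\theta)]\,dv$. Hoeffding's inequality, applied to $\Phi$ and its left limits at $O(1/\eta)$ quantiles of $E\Phi$, gives $\sup|\Phi-E\Phi|\le\eta s/2$. So this part is at most $J(\theta)+\eta s\theta$.
2. The next $\lceil\eta s\rceil$ largest entries contribute at most $2\eta s\theta$.
3. The remaining entries have $x_j^2\le\tau^2/(\eta s)$. By Hoeffding's inequality, the sum of $w_jx_j^2$ over them is at most $(1+C\eta)\tau^2$.

Each of these bounds fails with probability at most $C'e^{-cs}$.

### C.3 One iteration

Work on $\mathcal G$. Let $T_i$ be the part of the support of $\hat{\mathbf z}^i$ outside $S'$. It is shown by induction that

$$|T_i|\le k,\qquad\|\hat{\mathbf z}^i_{T_i}\|\le b\sqrt k\,\lambda_i.\tag{14}$$

This is clear for $i=0$. Suppose that (14) holds and that step $i$ is carried out. Write $\lambda=\lambda_i$, $\mathbf h=\tilde{\mathbf z}-\hat{\mathbf z}^i$ and $\boldsymbol\xi=\tilde{\mathbf G}^{\mathrm T}\tilde{\mathbf G}\mathbf h-\mathbf h$. On coordinates $1,\dots,n$,

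$$\hat{\mathbf z}^{i+1}=\mathcal T_\lambda(\mathbf z+\boldsymbol\xi).$$

The algorithm has not stopped, so $ba\|\tilde{\mathbf G}\mathbf h\|\le\lambda$. By (G1),

$$a\|\mathbf h\|\le(1/b+o(1))\lambda.$$

Also, at least $Ks$ entries of $\hat{\mathbf z}^i$ in $S'$ are zero. Hence $\|\mathbf h\|^2\ge Ks\,\eta z_j^2/w(1)$ for each $j\ge1$ outside $S'$. By the choice of $K$ and $\rho_n\ge\eta/2$, such entries satisfy $|z_j|\le\eta\lambda/4$.

Now $\mathbf h=\mathbf u-\hat{\mathbf z}^i_{T_i}$, with $\mathbf u\in\mathcal U$ and $\|\mathbf u\|\le\|\mathbf h\|+b\sqrt k\lambda$. Let $T\subset\{1,\dots,n\}\setminus S'$ have size $k$. By (G1), (G2) and $a\sqrt k\to0$,

$$\|\boldsymbol\xi_T\|\le(1+\delta)a\sqrt k\,\|\mathbf u\|+\delta b\sqrt k\,\lambda\le(1/b+o(1))\sqrt k\,\lambda.$$

Since $1/b+\eta/4<1$, it follows that $\|(\mathbf z+\boldsymbol\xi)_T\|<\sqrt k\,\lambda$ for every such $T$. So fewer than $k$ entries outside $S'$ survive the threshold, and (14) holds for $i+1$.

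On $S'$, condition (G1) gives $\|\boldsymbol\xi_{S'}\|\le\delta\|\mathbf h\|=o(\sqrt s\,\lambda)$. A surviving entry has error $|\xi_j|$. A discarded entry with $|z_j|>b\lambda$ lies in $S'$ and satisfies $|z_j|\le|\xi_j|/(1-1/b)$. Therefore, with $\theta=b^2\lambda^2$,

$$\mathbf z-\hat{\mathbf z}^{i+1}=\mathbf z_\Omega+\mathbf d,\qquad\Omega\subset\{j:z_j^2\le\theta\},\qquad\|\mathbf d\|^2=o(s\theta),\tag{15}$$

where $\mathbf d$ vanishes on $\Omega$.

### C.4 The last iteration

Let (15) describe the output. Its support has size at most $2Ks+k\le3Ks$. Since $s\theta\le C\|\mathbf y\|^2$, (15) and (G1) also give $\|\hat{\mathbf z}\|\le\|\mathbf z\|+\|\mathbf d\|\le3\|\mathbf y\|$.

Suppose that (S1) holds. Then (G1) and (15) give

$$s\theta\le b^6\rho_n\|\mathbf y-\mathbf G\hat{\mathbf z}\|^2\le b^6\rho_n(1+\delta)\big(z_0^2+\|\mathbf z_\Omega\|^2+o(s\theta)\big).$$

Insert (G3) and $\rho_nz_0^2=2s\ell\sigma_{\mathbf x}^2/\vartheta^2$. For a suitable $C_1$,

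$$(1-C_1\eta)s\theta\le N+\bar\rho J(\theta).\tag{16}$$

Suppose that (S2) holds. Of the surviving entries, at most $s$ lie in $S$ and at most $k$ lie outside $S'$. Only $o(s)$ entries of $S'$ have $|\xi_j|>\lambda/2$. So at least $(K-3)s$ entries outside $S$ have $|z_j|\ge\lambda/2$. This gives $s\theta\le16w(1)\tau^2/(K-3)\le N$, and (16) holds again.

Let $\theta_*$ be the largest $\theta$ satisfying (16). It is deterministic. It exists and satisfies $s\theta_*\le CN$, by the second inequality of (13) and the monotonicity of $J$. Thus either $\theta\le\theta_*$, or (S3) holds and $\theta\le b^4\lambda_{\min}^2$.

Set $Q=\sum_{j\in S}x_j^2\,1\{z_j^2\le\theta_*\}$. The error and residual bounds of Lemma 3 follow from (15), (G1) and $\eta\le w_j\le w(1)$.

Finally, (13) and (16) at $\theta_*$ give

$$\sum_{j\in S}x_j^2\zeta(u_j(\theta_*))\le N+C_1\eta s\theta_*\le(1+C\eta)N.\tag{17}$$

Moreover,

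$$EQ=\sum_{j\in S}x_j^2u_j(\theta_*)\le\sum_{j\in S}x_j^2D_\eta\big(\zeta(u_j(\theta_*))\big).$$

If $D$ is concave, then so is $D_\eta$, and Jensen's inequality with (17) gives the bound on $EQ$. If $\mathbf x_S$ is flat, all nonzero entries have the same $u_j$, and the bound follows from (17) directly. This proves Lemma 3.

### C.5 End of the proof

For $\mathbf x\in\mathcal X_s$, one has $\tau=0$ and $N=\nu_{\mathbf x}\|\mathbf x\|^2$. The estimator of Theorem 2 always satisfies

$$\|\hat{\mathbf x}\|^2\le9\|\mathbf y\|^2/\eta,\qquad s\lambda_{\min}^2\le Cb^{-2s}\|\mathbf y\|^2.$$

Also $E\|\mathbf y\|^4\le C'(\|\mathbf x\|^2+N)^2$. By the Cauchy-Schwarz inequality, the complement of $\mathcal G$ and the term in $\lambda_{\min}$ together contribute at most $e^{-cs}(\|\mathbf x\|^2+N)$. Lemma 3 now gives (8) when $\eta$ is small enough in terms of $\epsilon$. ∎

## Appendix D: Proof of Theorem 3

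**Upper bounds.** For $\kappa=0$, apply (11), whose proof does not use Theorem 3.

For $\kappa>0$, the minimizer $p$ in the definition of $\bar\gamma$ is positive. The curve $D(\nu)=\min(1,1-p+F_\rho(p)\nu)$ is concave and satisfies (7) with equality. Divide (8) by $\nu_{\mathbf x}\|\mathbf x\|^2=2s\ell\sigma_{\mathbf x}^2$ and use $\nu_{\mathbf x}\ge\kappa-o(1)$. This gives $\limsup R/(2s\ell)\le\bar\gamma$.

**Lower bounds in (i) and (ii).** Put $s'=s-1$ and $\ell'=\ln((n-1)/s')$. Build $\mathbf x_M$ with $s'$ blocks on coordinates $2,\dots,n$, and take

$$\mathbf x=\mathbf e_1+t\mathbf x_M.\tag{18}$$

The known first coordinate can be subtracted from the data. What remains is the experiment of Section 3 at level

$$\nu=\frac{2\ell'\sigma_{\mathbf x}^2}{t^2}=2s'\ell'\sigma_e^2+\frac{2\ell'(\sigma_e^2+\sigma_n^2)}{t^2}.$$

For large $n$, any fixed $\nu>\kappa$ is obtained by a choice of $t$.

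Suppose that some schemes have $\mathrm{mse}(\mathbf x)\le2\gamma s\ell\sigma_{\mathbf x}^2$ along a subsequence. By (3), $\liminf Eq_{\mathbf A}(\nu)\ge1-\gamma\nu$ for all $\nu>\kappa$. Monotonicity of $q_{\mathbf A}$ and (6) give

$$\int_0^\infty f_\rho\Big(\big(1-\gamma\max(\nu,\kappa)\big)_+\Big)\,d\nu\le1.$$

When $\kappa\gamma\le1$, the left side equals $\kappa f_\rho(1-\kappa\gamma)+F_\rho(1-\kappa\gamma)/\gamma$. This decreases strictly from $\infty$ to $0$ as $\gamma$ increases. Hence $\gamma\ge F_\rho(1)$ if $\kappa=0$, and $\gamma\ge\underline\gamma$ if $\kappa>0$.

The choice $p=1-\kappa\underline\gamma$ shows that $\bar\gamma\le F_\rho(1-\kappa\underline\gamma)+\underline\gamma\le2\underline\gamma$.

**Lower bound in (iii).** Let $v_0=\min(1,\kappa)/2$ and $v_i=v_0\sqrt{s'/i}$ for $1\le i\le s'$. The average of the $v_i$ is at most $2v_0\le1$.

Assign the squared amplitudes $r^2v_i/s'$ to the blocks by a uniformly random permutation, which is revealed to the estimator. Choose the first coordinate so that $\|\mathbf x\|=r$. Choose $r$ so large that $\nu_{\mathbf x}\to\kappa$.

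Fix $\kappa'<\kappa$. By Lemma 2 and the blockwise form of (3), the average of $\mathrm{mse}(\mathbf x)/r^2$ is at least, up to $o(1)$, the average over the columns $j$ of

$$\frac1{s'}\sum_iv_i\,1\{v_i\|\mathbf a_j\|^2<\kappa'\}=2v_0\Big(1-\frac{v_0\|\mathbf a_j\|^2}{\kappa'}\Big)_++O(s^{-1/2}).$$

The average of $\|\mathbf a_j\|^2$ is at most $1+o(1)$. Letting $\kappa'\to\kappa$,

$$\liminf\frac R{2s\ell}\ge\frac{2v_0}\kappa\Big(1-\frac{v_0}\kappa\Big).$$

The right side is $1/2$ for $\kappa\le1$, and $1/\kappa-1/(2\kappa^2)$ for $\kappa\ge1$. In both cases it equals $\bar\gamma$ at $\rho=0$. ∎

## Appendix E: Proof of Theorem 4

**Upper bound.** Use the notation of Appendix C, with $D(\nu)=\min(1,F_\rho(1)\nu)$. For $\mathbf x=0$, the proof of Lemma 3 applies with $Q=0$.

Let $\mathbf z^\circ$ minimize $\|\mathbf y-\mathbf G\mathbf v\|$ over $\mathbf v\in\mathcal X_s$, and let $r_\circ$ be the minimum. If $r_\circ>0$, run (10) with $\lambda_{\min}=r_\circ/s$. Keep its output if it has at most $3Ks$ nonzero entries and residual norm at most $sr_\circ$. In all other cases set $\hat{\mathbf z}=\mathbf z^\circ$.

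Let $\chi$ be the least singular value of $\tilde{\mathbf G}$ over the subspaces $\mathrm{span}(\mathbf e_0,\mathbf z)+\mathbb R^T$ with $|T|=3Ks$. In an orthonormal basis of one such subspace, $\tilde{\mathbf G}$ has $d\le3Ks+2$ independent Gaussian columns. Its least singular value is at least $d^{-1/2}$ times the least distance from a column to the span of the others.

Each squared distance is $1/m$ times a chi-square variable with at least $m/2$ degrees of freedom. So the distance is at most $t$ with probability at most $(2et^2)^{m/4}$. There are at most $e^{C'm}$ such distances. Therefore

$$\Pr(\sqrt s\,\chi\le t)\le(C't)^{m/2}\qquad(t>0).\tag{19}$$

The final estimate always satisfies

$$\chi\|\tilde{\mathbf z}-\hat{\mathbf z}\|\le sr_\circ\le s\|\mathbf y-\mathbf G\mathbf z_S\|,$$

and $E\|\mathbf y-\mathbf G\mathbf z_S\|^8\le C'N^4$. By (19) and the Cauchy-Schwarz inequality, $E\|\hat{\mathbf x}-\mathbf x\|^4\le C's^6N^2$. This settles the case $N=0$. It also shows that any event of probability $e^{-cs}$ contributes only $o(N)$ to the MSE.

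It remains to work on $\mathcal G\cap\{\sqrt s\,\chi\ge c\}$. There $r_\circ^2\le C'N$ by (G1), and

$$r_\circ^2\ge\chi^2\|\tilde{\mathbf z}-\mathbf z^\circ\|^2\ge\chi^2(z_0^2+\eta\tau^2)\ge cN/s.$$

Hence $s\lambda_{\min}^2=o(N)$. By Lemma 3, the squared residual of the output is at most $C'N\le s^2r_\circ^2$, so the output is kept. Lemma 3 then gives

$$\mathrm{mse}(\mathbf x)\le\tau^2+\big(F_\rho(1)+C\eta\big)\big(2s\ell\sigma_{\mathbf x}^2+\bar\rho\tau^2\big).$$

Since $1+\rho F_\rho(1)=f_\rho(1)$, letting $\eta\to0$ slowly proves (11).

**Lower bound.** For $\rho>0$ one has $m=o(n)$. Without noise, only the row space of $\mathbf A$ matters, and enlarging it can only help. It may therefore be assumed that $\mathbf A\mathbf A^{\mathrm T}=(n/m)\mathbf U_m$.

Fix $\nu>0$ and put $\sigma^2=\nu/(2\ell)$. Take $\mathbf x=\mathbf x_M+\mathbf v$ with independent $\mathbf v\sim\mathcal N(0,(m\sigma^2/n)\mathbf U_n)$. Then $\mathbf A\mathbf v\sim\mathcal N(0,\sigma^2\mathbf U_m)$, so the data are those of Section 3 at level $\nu$. Also $\tau_{\mathbf x}\le\|\mathbf v\|$ and $E\|\mathbf v\|^2=(\nu/\rho+o(1))s$.

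Given $\mathbf A$, the component of $\mathbf v$ in the kernel of $\mathbf A$ is independent of $\mathbf x_M$ and of the other component. It adds $(1-m/n)E\|\mathbf v\|^2$ to the MSE. The other component has mean square $o(s)$. By (3), the average MSE is at least

$$s\big(\nu/\rho+1-Eq_{\mathbf A}(\nu)-o(1)\big).$$

Consider a subsequence along which $\Gamma$ has a finite limit $\Gamma_0$. Then $\liminf Eq_{\mathbf A}(\nu)\ge1-(\Gamma_0-1)\nu/\rho$ for every $\nu>0$. By (6), $(\Gamma_0-1)/\rho\ge F_\rho(1)$, which is $\Gamma_0\ge f_\rho(1)$. ∎

## References

[1] Y. Tang, L. Chen, and Y. Gu, "On the performance bound of sparse estimation with sensing matrix perturbation," *IEEE Trans. Signal Process.*, 2013; arXiv:1211.6401.

[2] Z. Ben-Haim and Y. C. Eldar, "The Cramér-Rao bound for estimating a sparse parameter vector," *IEEE Trans. Signal Process.*, 2010.

[3] A. Jung, S. Schmutzhard, F. Hlawatsch, Z. Ben-Haim, and Y. C. Eldar, "Minimum variance estimation of a sparse vector within the linear Gaussian model: An RKHS approach," *IEEE Trans. Inf. Theory*, 2014.

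[4] E. J. Candès and M. A. Davenport, "How well can we estimate a sparse vector?" *Appl. Comput. Harmon. Anal.*, 2013.

[5] F. Ye and C.-H. Zhang, "Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls," *J. Mach. Learn. Res.*, 2010.

[6] W. Su and E. J. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, 2016.

[7] Y. Guo, S. Ghosh, H. Weng, and A. Maleki, "A note on the minimax risk of sparse linear regression," arXiv preprint, 2024.

[8] N. Verzelen, "Minimax risks for sparse regressions: Ultra-high dimensional phenomenons," *Electron. J. Statist.*, 2012.

[9] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," *Proc. COLT*, 2019.

[10] M. A. Herman and T. Strohmer, "General deviants: An analysis of perturbations in compressed sensing," *IEEE J. Sel. Topics Signal Process.*, 2010.

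[11] M. Rosenbaum and A. B. Tsybakov, "Sparse recovery under matrix uncertainty," *Ann. Statist.*, 2010.

[12] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss, "Approximate sparse recovery: Optimizing time and measurements," *SIAM J. Comput.*, 2012.

[13] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," *Proc. FOCS*, 2011.

[14] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, 1974.

[15] S. Shamai and A. Steiner, "A broadcast approach for a single-user slowly fading MIMO channel," *IEEE Trans. Inf. Theory*, 2003.

[16] R. Ahlswede, P. Gács, and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrsch. Verw. Gebiete*, 1976.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[18] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016; arXiv:1504.04419.

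[19] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$," *IEEE Trans. Inf. Theory*, 2014.

[20] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Ranked sparse signal support detection," *IEEE Trans. Signal Process.*, 2012.

[21] M. Ndaoud, "Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach," arXiv preprint, 2020.

[22] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
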